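\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\allowdisplaybreaks

\title{Nonparametric regression on the simplex from counts:\\ the minimax rate for every sample size, depth and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax rate for estimating a $\beta$-H\"older regression surface on the $d$-dimensional simplex when each of the $n$ compositional covariates is seen only through $N$ multinomial draws. The noise has bounded variance, the squared error is integrated against the design distribution, and the worst case is taken over all designs. The upper and lower bounds match up to constants that depend only on $\beta$ and the noise level. For fixed $d$, the error-free rate is attainable if and only if $N$ is at least of order $n^{\max(2,2\beta-d)/(2\beta+d)}$. When $\beta=2$ and $d\ge2$, this is the reciprocal of the optimal bandwidth of the Dirichlet kernel smoother of Genest and Ouimet [arXiv:2408.07209]. Every prescribed accuracy can be reached with $N$ independent of $d$ and $n$ polynomial in $d$ if and only if $\beta>1$. The main tool is a sharp Jackson theorem on the simplex with dimension-free constants.
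\end{abstract}

\section{Introduction}\label{sec:1}

Kernel methods for compositional data go back to Aitchison and Lauder (1985), and their theory treats compositions as exactly measured. Often, however, a composition is inferred by counting pollen grains, mineral grains or sequencing reads. The number $N$ of items counted per specimen, called the \emph{depth}, competes for resources with the number $n$ of specimens. It may even be smaller than the number $d+1$ of parts, in which case the observed proportions can be far from the true ones.

Extending Chen (2002), Genest and Ouimet (2024) estimated a regression surface $m$ on the simplex by local linear fitting with the Dirichlet kernel $\kappa_{\bb s,b}(\bb x)\propto\prod_{i=0}^d x_i^{s_i/b}$. For twice differentiable $m$ and a regular design, they found an optimal bandwidth $b$ of order $n^{-2/(d+4)}$. Their kernel is also a multinomial likelihood. If the true composition has law $\mu$ and $\bb W$ is the vector of counts, Bayes' formula gives
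\begin{equation}\label{eq:bayes}
\EE(Y\mid\bb W=\bb w)=\int m\,\kappa_{\bb w/N,1/N}\,\rd\mu\Big/\int\kappa_{\bb w/N,1/N}\,\rd\mu .
\end{equation}
Counting thus applies a Dirichlet smoother of bandwidth $1/N$ to the surface before any data are seen, with weights that involve the unknown design. Is this harmless as soon as $1/N$ is below the optimal bandwidth? How much of it can be undone otherwise? And, as Genest and Ouimet ask of their own estimator, what happens when $d$ grows?

The present paper answers these questions in the minimax sense, for H\"older balls of any smoothness $\beta>0$, noise of bounded variance, and the worst case over all designs. A single formula gives the order of the risk for every $(n,N,d)$, with no logarithmic gap and with constants free of $d$. For fixed $d$, the comparison of bandwidths suggested by \eqref{eq:bayes} gives the right critical depth precisely when $\beta\le1+d/2$. Smoother surfaces require polynomially more counts. For growing $d$, there is a dichotomy. If $\beta\le1$, a small risk requires $N>d$ and exponentially many specimens. If $\beta>1$, then $k$ counts per specimen and $(d+1)^k$ specimens yield a risk of order at most $k^{-\min(\beta,2\beta-2)}$, however large $d$ is. No sparsity or additivity is assumed.

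The model and the estimator are described in Section~\ref{sec:2}. The results appear in Section~\ref{sec:3} and their proofs in Section~\ref{sec:4}, with three lemmas deferred to the Appendix. Section~\ref{sec:5} discusses limitations.

Some earlier work should be recalled. With exact covariates and fixed $d$, the rate $n^{-2\beta/(2\beta+d)}$ is due to Stone (1982); see Gy\"orfi et al.\ (2002) for arbitrary designs and Bertin et al.\ (2023) for minimax properties of Dirichlet kernels. Growing dimension was considered by Yang and Tokdar (2015) under sparsity and additivity, and by McDonald (2017) for density estimation. On the cube, uniform approximation suffers from the curse of dimensionality even when all partial derivatives are bounded (Novak and Wo\'zniakowski, 2009).

Nonparametric regression with additive errors in the covariates was studied by Fan and Truong (1993) and Delaigle et al.\ (2009), assuming a smooth design density. Fan (1992) asked how small such errors must be for deconvolution to be as easy as density estimation. For counted compositions, Shi et al.\ (2022) treated the sparse log-contrast model. The closest nonparametric results concern the mixing distribution of binomial counts, for which Tian et al.\ (2017) and Vinayak et al.\ (2019) obtained the Wasserstein rates $1/N$ and $(N\log n)^{-1/2}$ in suitable ranges of $N$. These two resolutions reappear below. A minimax rate for nonparametric regression on counted compositions does not seem to have been known, even for $d=1$.

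Several tools are borrowed. Replacing a criterion by an unbiased estimate of it is the corrected score method (Nakamura, 1990). The lower bounds use moment matching, as in Wu and Yang (2016). Bias reduction by iterating a smoothing operator appears in Micchelli (1973) and, in high dimension, in Koltchinskii (2020). Martingale arguments for functionals of empirical measures were used by Jourdain and Tse (2021), and Chassagneux et al.\ (2022) obtained dimension-free bias expansions in integer powers of the number of draws. Jackson theorems are known on the simplex for fixed $d$ (Ditzian and Totik, 1987) and, with explicit dependence on $d$, for Lipschitz functions on spheres (Newman and Shapiro, 1964). The one proved here has the exact order in both degree and dimension, for every $\beta$.

\section{A corrected least-squares smoother based on counts}\label{sec:2}

Let $\Sd=\{\bb x\in[0,1]^d:\|\bb x\|_1\le1\}$ and write $x_0=1-\|\bb x\|_1$. A \emph{draw from $\bb x$} is a random vector equal to the $i$th basis vector $\bb e_i$ with probability $x_i$, and to $\bb 0$ with probability $x_0$. Its mean is $\bb x$ and its covariance matrix is $\Sigma_{\bb x}=\mathrm{diag}(\bb x)-\bb x\bb x^\top$.

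Let $(\bb X_i,\bb W_i,Y_i)$, $1\le i\le n$, be independent copies of $(\bb X,\bb W,Y)$. Here $\bb X$ is a composition with law $\mu$, $\bb W$ holds the counts from $N$ draws, and $m(\bb x)=\EE(Y\mid\bb X=\bb x)$. Only the pairs $(\bb W_i,Y_i)$ are observed.

Fix $\beta>0$ and set $r=\lceil\beta\rceil-1$. For $f\in C^r(\Sd)$, let $\|f\|_{(\beta)}$ be the least $L$ such that, for all $\bb x,\bb y\in\Sd$,
\[
|\partial^{\bb\gamma}f(\bb x)|\le L\quad(|\bb\gamma|\le r),\qquad
|\partial^{\bb\gamma}f(\bb x)-\partial^{\bb\gamma}f(\bb y)|\le L\|\bb x-\bb y\|_1^{\beta-r}\quad(|\bb\gamma|=r).
\]
Put $\HH=\{f:\|f\|_{(\beta)}\le1\}$. For integer $\beta$, this ball contains every function whose partial derivatives of order at most $\beta$ are each bounded by $1$. Define
\[
\omega(t)=(t\wedge d)^{\alpha}\,t^{-\beta/2},\qquad
\alpha=\begin{cases}\beta/2&\text{if }\beta\le1,\\ 1-\beta/2&\text{if }1<\beta<2,\\ 0&\text{if }\beta\ge2,\end{cases}
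\qquad \eta_k=\omega(k+k^2/d).
\]
The function $\omega$ is nonincreasing and $t^{\beta/2}\omega(t)$ is nondecreasing. Changing $t$ by a bounded factor therefore changes $\omega(t)$ by a bounded factor. Moreover, $t^{-\beta/2}\le\omega(t)\le1\wedge(t/d)^{-\beta/2}$ for $t\ge1$.

Let $\Pi_k$ be the space of polynomials of degree at most $k$ on $\Sd$. Its dimension satisfies
\[
D_k=\binom{k+d}{d}\le\min\big[2^{k+d},\ \{e(1+k/d)\}^d,\ \{e(1+d/k)\}^k\big].
\]
Write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $E_k(f)=\min_{g\in\Pi_k}\|f-g\|$.

For $g\in\Pi_N$, the value $g(\bb x)$ has a unique unbiased estimator $Ug(\bb W)$ based on the counts from $N$ draws from $\bb x$. The linear map $U$ sends the monomial $\bb x^{\bb\gamma}$ to $\prod_i(w_i)_{\gamma_i}/(N)_{|\bb\gamma|}$, where $(a)_j=a(a-1)\cdots(a-j+1)$. Given a degree $1\le K\le N/2$, let $\hat m_K$ be a measurable minimizer of
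\begin{equation}\label{eq:crit}
\frac1n\sum_{i=1}^n\big\{U(g^2)(\bb W_i)-2Y_i\,Ug(\bb W_i)\big\}
\end{equation}
over the compact set
\[
\mathcal G_K=\Big\{g\in\Pi_K:\inf_{f\in\HH}\|g-f\|\le A\eta_K\Big\},
\]
where $A=A(\beta)$ is the constant of Proposition~\ref{prop:jackson}. The design distribution does not have to be known or estimated.

Throughout, $a\lesssim b$ means that $a\le Cb$ for a constant depending only on $\beta$ and the noise level $\sigma$, unless stated otherwise, and $a\asymp b$ means $a\lesssim b\lesssim a$. The letter $C$ denotes a constant that depends only on $\beta$ and may change from line to line.

\section{Results}\label{sec:3}

Fix $\sigma>0$ and consider the following conditions.
\begin{enumerate}
\item[(A1)] $m\in\HH$, and $\mu$ is any probability measure on $\Sd$.
\item[(A2)] $\Var(Y\mid\bb X)\le\sigma^2$.
\item[(A3)] Given $(\bb X,Y)$, the vector $\bb W$ is a sum of $N$ independent draws from $\bb X$.
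\end{enumerate}
The minimax risk is
\[
\Risk(n,N,d)=\inf_{\hat m}\,\sup\,\EE\|\hat m-m\|_\mu^2,
\]
where $\hat m$ ranges over all estimators based on the pairs $(\bb W_i,Y_i)$ and the supremum is over all laws satisfying (A1)--(A3). With $\ell=\log(en)$, set
\[
M_*=\begin{cases}1+\ell/\log(ed/\ell)&\text{if }\ell\le d,\\[1mm] d\,n^{2/(2\beta+d)}&\text{if }\ell>d,\end{cases}
\qquad
M=\min\Big\{M_*,\ N+\frac{N^2}{d},\ N\log\Big(e+\frac{M_*}{N}\Big)\Big\}.
\]

\begin{theorem}\label{thm:main}
For every $\beta>0$ and $\sigma>0$, and all integers $n,N,d\ge1$,
\[
\Risk(n,N,d)\asymp\omega(M)^2+\frac1{\sqrt{nN}},
\]
with constants depending only on $\beta$ and $\sigma$. The lower bound holds already for Gaussian errors. The upper bound is attained by $\hat m_K$ for a degree $K$ depending only on $(n,N,d,\beta)$, or by the zero estimator when $M$ is below a constant.
\end{theorem}

\begin{remark}
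One may read $1/M$ as the smallest Dirichlet bandwidth that the data can resolve. The term $M_*$ is the limit set by the sample size. The term $N+N^2/d$ is the limit set by identifiability, and it persists as $n\to\infty$. The third term measures how far the smoothing in \eqref{eq:bayes} can be inverted. The summand $(nN)^{-1/2}$ has a different origin: a slope is hard to estimate when the compositions vary less than the counting error.
\end{remark}

The first corollary says how deeply one must count, and what can be achieved with a total of $T$ counts.

\begin{corollary}\label{cor:fixed}
Let $d$ be fixed, and allow constants to depend on it. Then $\Risk(n,N,d)\lesssim n^{-2\beta/(2\beta+d)}$ along a sequence $N=N(n)$ if and only if
\[
N\gtrsim n^{\max(2,\,2\beta-d)/(2\beta+d)}.
\]
Moreover, $\min_{nN\le T}\Risk(n,N,d)\asymp T^{-2\beta/(2\beta+d+2)}+T^{-1/2}$ for $T\ge1$.
\end{corollary}

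For $\beta=2$ and $d\ge2$, the critical depth is $n^{2/(d+4)}$, as \eqref{eq:bayes} suggests. For $\beta=2$ and $d=1$, it is $n^{3/5}$ rather than $n^{2/5}$. The second corollary concerns compositions with many parts.

\begin{corollary}\label{cor:high}
The following bounds hold with constants independent of $d$.
\begin{enumerate}
\item[(i)] Let $\beta>1$, $\gamma=\min(\beta,2\beta-2)$ and $k\ge1$. If $N\ge k$ and $n\ge(d+1)^k$, then $\Risk(n,N,d)\lesssim k^{-\gamma}$. If $d\ge k^2$, and either $N\le k$ or $n\le(d+1)^k$, then $\Risk(n,N,d)\gtrsim k^{-\gamma}$.
\item[(ii)] Let $\beta\le1$. If $N\le d$ or $n\le e^{d-1}$, then $\Risk(n,N,d)\gtrsim1$.
\end{enumerate}
\end{corollary}

Part (i) applies even when $\bb W/N$ misses almost all of the mass of $\bb X$, so that no individual composition can be recovered in $\ell^1$. This is made possible by the following approximation result.

\begin{proposition}\label{prop:jackson}
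For every $\beta>0$, there is a constant $A=A(\beta)$ such that, for all integers $K,d\ge1$,
\[
A^{-1}\eta_K\le\sup_{m\in\HH}E_K(m)\le A\,\eta_K .
\]
\end{proposition}

\section{Mathematical arguments}\label{sec:4}

Proposition~\ref{prop:jackson} is proved first, followed by the two halves of Theorem~\ref{thm:main} and the corollaries. A finite set $F\subset\Sd$ is said to \emph{carry height $\tau$} if every map $F\to\{-\tau,\tau\}$ is the restriction of a member of $\HH$. Such sets are constructed in Lemma~\ref{lem:packing}.

Any set with more than $D_k$ points supports a nonzero signed measure that annihilates $\Pi_k$. Normalizing its positive and negative parts gives probability measures $\nu^+$ and $\nu^-$ with disjoint supports such that
\begin{equation}\label{eq:match}
\int g\,\rd\nu^+=\int g\,\rd\nu^-\qquad\text{for all }g\in\Pi_k.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:jackson}}

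By Lemma~\ref{lem:packing}(b), some set with more than $D_K$ points carries a height $\tau\gtrsim\eta_K$. Take $\nu^\pm$ as in \eqref{eq:match} with $k=K$, and take $m\in\HH$ equal to $\pm\tau$ on the support of $\nu^\pm$. Then $\int(m-g)\,\rd(\nu^+-\nu^-)=2\tau$ for all $g\in\Pi_K$, so $E_K(m)\ge\tau$.

For the upper bound, let $q\ge1$ be an integer and let $\bar{\bb Z}$ be the mean of independent draws $\bb Z_1,\dots,\bb Z_q$ from $\bb x$. The Bernstein operator $Bf(\bb x)=\EE f(\bar{\bb Z})$ contracts the supremum norm, takes values in $\Pi_q$, and maps each $\Pi_k$ into itself. Put $s=1$ if $\beta\le2$, and fix an integer $s>1+\beta/2$ otherwise.

\medskip\noindent\emph{Step 1: for every $m\in\HH$,}
\begin{equation}\label{eq:bern}
\|(I-B)^sm\|\le C\omega(q).
\end{equation}
If $\beta\le1$, this follows from Jensen's inequality and $\EE\|\bar{\bb Z}-\bb x\|_1\le2\wedge\sqrt{d/q}$.

If $1<\beta\le2$, then $|m(\bb y)-m(\bb z)-\nabla m(\bb z)^\top(\bb y-\bb z)|\le\|\bb y-\bb z\|_1^\beta$. For any martingale in $\Sd$ running from $\bb x$ to $\bar{\bb Z}$ with increments $\bb\Delta_i$, the linear terms have mean zero. Hence
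\[
|Bm(\bb x)-m(\bb x)|\le\sum_i\EE\|\bb\Delta_i\|_1^\beta .
\]
Apply this to two Doob martingales of $\bar{\bb Z}$. Revealing the draws one at a time gives $\bb\Delta_i=(\bb Z_i-\bb x)/q$ and the bound $4q^{1-\beta}$. Next, reveal the coordinates of $\bar{\bb Z}$ one at a time. At step $i$, coordinate $i$ moves by an amount whose second moment is at most $\Var(\bar Z_i)\le x_i/q$. The later coordinates move in the opposite direction, by no more in total. This gives the bound $\sum_i(4x_i/q)^{\beta/2}\le4d^{1-\beta/2}q^{-\beta/2}$. The smaller of the two bounds is $4\omega(q)$.

Now let $\beta>2$. For $j\le r\wedge q$, differentiation gives
\[
\partial_{i_1}\cdots\partial_{i_j}Bf(\bb x)=\frac{(q)_j}{q^j}\,\EE\,(\partial_{i_1}\cdots\partial_{i_j}f)\Big(\frac{\bb Z_1+\dots+\bb Z_{q-j}+\theta_1\bb e_{i_1}+\dots+\theta_j\bb e_{i_j}}{q}\Big),
\]
where the $\theta_l$ are independent and uniform on $[0,1]$. Derivatives of order above $q$ vanish. Under a maximal coupling, draws from $\bb x$ and $\bb y$ are at mean $\ell^1$ distance $\|\bb x-\bb y\|_1$. By Jensen's inequality, it follows that
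\begin{equation}\label{eq:contract}
\|Bf\|_{(\beta)}\le\|f\|_{(\beta)}.
\end{equation}

Suppose that $\|f\|_{(\beta)}\le2^s$. Fix $\bb z\in\Sd$ and let $\mathcal Q$ be the quadratic form of the Hessian of $f$ at $\bb z$. For $\bb y\in\Sd$ and $0<\delta\le1$, the Taylor polynomial of degree $r$ of $t\mapsto f\{\bb z+t(\bb y-\bb z)\}$ at $0$ is bounded on $[0,\delta]$ by $\|f\|+C\delta^\beta$. Markov's inequality for polynomials gives $|\mathcal Q(\bb y-\bb z)|\le C\delta^{-2}(\|f\|+\delta^\beta)$. Taking $\delta^\beta=2^{-s}\|f\|$ yields $|\mathcal Q(\bb y-\bb z)|\le C\|f\|^{1-2/\beta}$. The same bound holds for $\mathcal Q(\bb y-\bb y')$ for all $\bb y,\bb y'\in\Sd$, because
\[
\mathcal Q(\bb y-\bb y')=2\mathcal Q(\bb y-\bb z)+2\mathcal Q(\bb y'-\bb z)-4\mathcal Q\{(\bb y+\bb y')/2-\bb z\}.
\]
A second-order Taylor expansion along the first martingale above therefore gives
\begin{equation}\label{eq:interp}
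\|(I-B)f\|\le Cq^{-1}\|f\|^{1-2/\beta}.
\end{equation}

For $i\ge0$, set $T_i=B^{2^i}$, $f_i=(I-T_i)^sm$ and $a_i=\|f_i\|$. By \eqref{eq:contract}, $\|f_i\|_{(\beta)}\le2^s$. Hence, by \eqref{eq:interp},
\[
\|(I-T_i)f_i\|\le2^i\|(I-B)f_i\|\le C(2^i/q)\,a_i^{1-2/\beta}.
\]
As in the classical proof of Marchaud's inequality, write
\[
(1-z)^s=2^{-s}(1-z^2)^s+p(z)(1-z)^{s+1},
\]
where $p$ is a polynomial depending only on $s$. Substituting $T_i$ for $z$ and using Young's inequality, one finds
\[
a_i\le2^{-s}a_{i+1}+C(2^i/q)\,a_i^{1-2/\beta}\le2^{-s}a_{i+1}+a_i/2+C(2^i/q)^{\beta/2}.
\]
Thus $a_i\le2^{1-s}a_{i+1}+C(2^i/q)^{\beta/2}$. The $a_i$ are bounded and $s-1>\beta/2$, so iteration gives $a_0\le Cq^{-\beta/2}$. This proves \eqref{eq:bern}.

\medskip\noindent\emph{Step 2: for continuous $f$ and integers $j\ge1$ and $k\ge7\sqrt{qj}$,}
\begin{equation}\label{eq:reduce}
E_{2k}(Bf)\le2^{d+2-j}\|f\|.
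\end{equation}
Assume that $\|f\|=1$. On the unit sphere of $\R^{d+1}$, put $P(\bb u)=Bf(u_1^2,\dots,u_d^2)$, so that $x_0=u_0^2$. By the multinomial theorem, $P$ extends to a homogeneous polynomial on $\mathbb C^{d+1}$ with $|P(\bb w)|\le(\sum_i|w_i|^2)^q$.

Fix $\bb u$ and let $G(z)$ be the average of $P(\bb u\cos z+\bb v\sin z)$ over unit vectors $\bb v\perp\bb u$. This is an even trigonometric polynomial, and
\[
|G(z)|\le\cosh(2\,\mathrm{Im}\,z)^q\le e^{2q(\mathrm{Im}\,z)^2}.
\]
Cauchy's estimate on circles of radius $\sqrt{j/(4q)}$ gives $|G^{(j)}|\le(4eqj)^{j/2}$ on $\R$. Favard's inequality (DeVore and Lorentz, 1993, Chapter~7) states that a $2\pi$-periodic function $G$ is within $(\pi/2)k^{-j}\|G^{(j)}\|$ of a trigonometric polynomial of degree at most $k$. Here this distance is at most $2^{1-j}$, and the approximant may be taken even, hence a polynomial in $\cos z$. Let $P_{\bb u}$ be the average of $P$ over the orthogonal maps fixing $\bb u$. Then $P_{\bb u}$ is within $2^{1-j}$ of a spherical polynomial of degree at most $k$.

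Let $\Phi_k$ be the reproducing kernel of the spherical polynomials of degree at most $k$, for the uniform probability measure. It is invariant under orthogonal maps, and $\Phi_k(\bb u,\bb u)=D_k+D_{k-1}$. Consider the operator of de la Vall\'ee Poussin type
\[
\mathcal VP(\bb u)=\frac1{\Phi_k(\bb u,\bb u)}\int\Phi_k(\bb u,\bb v)\,\Phi_{2k}(\bb u,\bb v)\,P(\bb v)\,\rd\bb v .
\]
It fixes the spherical polynomials of degree at most $k$. By the Cauchy--Schwarz inequality, its norm for $\|\cdot\|$ is at most $(2D_{2k}/D_k)^{1/2}\le2^{(d+1)/2}\le2^d$. Invariance gives $\mathcal VP(\bb u)=\mathcal VP_{\bb u}(\bb u)$, while $P(\bb u)=P_{\bb u}(\bb u)$. Therefore
\[
|\mathcal VP(\bb u)-P(\bb u)|\le(1+2^d)2^{1-j}\le2^{d+2-j}.
\]
Finally, $\mathcal VP$ has degree at most $3k$ and is even in each coordinate, so it is a polynomial of degree at most $3k/2$ in $\bb x$. This proves \eqref{eq:reduce}.

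\medskip\noindent\emph{Step 3: conclusion.}
Let $\widetilde B=I-(I-B)^s$. It equals $B$ composed with an operator of norm at most $2^s$. Taking $q=K$ in \eqref{eq:bern} gives $E_K(m)\le C\omega(K)$.

Next, take $j=d+s+3$ in \eqref{eq:reduce}. There is a constant $C_1=C_1(\beta)$ such that $E_K(\widetilde Bf)\le\|f\|/2$ whenever $K^2\ge C_1qd$. Let $g$ be a best approximant of $m$ in $\Pi_K$. As $\widetilde Bg\in\Pi_K$,
\[
E_K(m)\le\|m-\widetilde Bm\|+E_K\{\widetilde B(m-g)\}\le C\omega(q)+E_K(m)/2 .
\]
Choosing $q=\lfloor K^2/(C_1d)\rfloor$ gives $E_K(m)\le C\omega(K^2/d)$ when $K^2\ge C_1d$. Together with the first bound, this shows that $E_K(m)\le C\eta_K$ in all cases. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{sec:upper}

For a function $\zeta$ of $(\bb X,\bb W,Y)$, let $\GG\zeta$ be its sample mean minus its expectation. The letter $\Lambda$, with or without indices, denotes a nonnegative random variable with $\EE\Lambda^2\lesssim1$, which may change from line to line. Suppose that $\zeta$ ranges over a fixed linear space of square integrable functions, of dimension at most $D$. Expansion in an orthonormal basis shows that, almost surely and for all such $\zeta$ at once,
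\begin{equation}\label{eq:linear}
|\GG\zeta|\le\Lambda\,(D\,\EE\zeta^2/n)^{1/2}.
\end{equation}
Bounds of this form can be added, by Minkowski's inequality.

\medskip\noindent\emph{Step 1: reduction.}
Let $K\le N/2$ be a power of $2$, and let $g$ be a best uniform approximant of $m$ in $\Pi_K$. By Proposition~\ref{prop:jackson}, $g\in\mathcal G_K$. Let $\mathcal U$ be the set of $h\in\Pi_{2K}$ such that $\|h-f\|\le C_0\eta_K$ for some $f$ with $\|f\|_{(\beta)}\le C_0$. By Leibniz's rule, for a suitable $C_0=C_0(\beta)$, the set $\mathcal U$ contains
\[
h_1=\hat m_K-g\qquad\text{and}\qquad h_2=\hat m_K^2-g^2.
\]
Also, $\|h_2\|_\mu\lesssim\|h_1\|_\mu\lesssim\|\hat m_K-m\|_\mu+\eta_K$. By (A3), the criterion \eqref{eq:crit} at any fixed $g'\in\Pi_K$ has expectation $\|g'-m\|_\mu^2-\|m\|_\mu^2$. Hence
\[
\|\hat m_K-m\|_\mu^2\le A^2\eta_K^2+|\GG(Uh_2)|+2|\GG(Y\,Uh_1)|.
\]
It suffices to find $K$ with $\eta_K\lesssim\omega(M)$ such that, for $V\in\{1,Y\}$ and all $h\in\mathcal U$,
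\begin{equation}\label{eq:goal}
|\GG(V\,Uh)|\le\Lambda\{\eta_K\|h\|_\mu+\eta_K^2+(nN)^{-1/2}\}.
\end{equation}
Indeed, the resulting term $\Lambda\eta_K\|\hat m_K-m\|_\mu$ is at most $(\Lambda^2\eta_K^2+\|\hat m_K-m\|_\mu^2)/2$, and one can then take expectations.

\medskip\noindent\emph{Step 2: decomposition.}
Write $Uh(\bb W)=h(\bb X)+\sum_{j\ge1}H_jh(\bb X,\bb W)$ as in Lemma~\ref{lem:variance}. Since $\EE(V^2\mid\bb X,\bb W)\le1+\sigma^2$, inequality \eqref{eq:linear} gives
\begin{equation}\label{eq:zero}
|\GG\{Vh(\bb X)\}|\le\Lambda\,(D_{2K}/n)^{1/2}\|h\|_\mu.
\end{equation}
By Proposition~\ref{prop:jackson}, $E_k(h)\lesssim\eta_k$ for $k\le2K$. Taking differences of best approximants, one can write $h$ as a sum, over $k\in\{1,2,4,\dots,2K\}$, of polynomials of degree at most $k$ and supremum norm $\lesssim\eta_k$. Lemma~\ref{lem:variance} and \eqref{eq:linear} then give $|\GG(VH_jh)|\le\Lambda_jA_j$, where
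\[
A_j=\frac1{\sqrt n}\sum_{k\in\{1,2,4,\dots,2K\}}\eta_k\,\{D_k(2^d\wedge D_k)\}^{1/2}\,\frac{(41k^2/N)^{j/2}}{\sqrt{j!}} .
\]
The Cauchy--Schwarz bound $\sum_{j\ge1}y^{j/2}/\sqrt{j!}\le e^y$ will be used to sum over $j$. Let $c=c(\beta)>0$ be a small constant, to be fixed in the next step.

\medskip\noindent\emph{Step 3: the case $cM\ge4d$.}
Here $M>2d$, which forces $\ell>d$ and $N>d$. Let $K$ be the largest power of $2$ not exceeding $\sqrt{cMd}$, and put $\lambda=K/d\ge1$. Then $K^2\le2cN^2$, so $K\le N/2$ for small $c$. Moreover, $\eta_K\lesssim\omega(M)$ and $\lambda^{-\beta}\le C^d\eta_K$.

Put $t=M/N$ and $\xi=M_*/N$, so that $t\le\xi\wedge\log(e+\xi)$. Then $e^{t/2}t/\xi\le e$. This is clear if $t\le2$, and otherwise it follows from $\xi\ge e^t/2$. For small $c$, one has $164K^2/N\le dt/8$. Also,
\[
\lambda^{\beta+d/2}n^{-1/2}=(d\lambda^2/M_*)^{\beta/2+d/4}\le(ct/\xi)^{d/4}.
\]
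Consequently,
\begin{equation}\label{eq:key}
e^{164K^2/N}\lambda^{d/2}n^{-1/2}\le(ec)^{d/4}\lambda^{-\beta}\le(Cc^{1/4})^d\,\eta_K .
\end{equation}
A small enough $c$ thus absorbs the factors $C^d$ that occur below. In particular, $(D_{2K}/n)^{1/2}\le C^d\lambda^{d/2}n^{-1/2}\le\eta_K$, which takes care of \eqref{eq:zero}.

For every $k\ge1$, one has $\eta_k(2^dD_k)^{1/2}\le C^d(1\vee k/d)^{d/2-\beta}$. Consider first the indices $j>\beta-d/2$. Doubling $k$ multiplies $(1\vee k/d)^{d/2-\beta}k^j$ by at least $2^{\min(j,\,j+d/2-\beta)}$. Because $2j+d$ is an integer, this exponent is bounded below by a positive number depending only on $\beta$. The sum over $k$ is therefore dominated by its last term, and \eqref{eq:key} gives
\[
\sum_{j>\beta-d/2}A_j\le C^d\lambda^{d/2-\beta}n^{-1/2}e^{164K^2/N}\le\eta_K^2 .
\]

Indices $1\le j\le\beta-d/2$ exist only if $d<2\beta$, and there are fewer than $\beta$ of them. For these,
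\[
A_j\lesssim n^{-1/2}N^{-j/2}\sum_kk^{j+d/2-\beta}.
\]
If $j<\beta-d/2$, the sum is bounded, so $A_j\lesssim(nN)^{-1/2}$. If $j=\beta-d/2\ge2$, the sum is $\lesssim\log N$ and the same conclusion holds. In the remaining case $j=1=\beta-d/2$, use Lemma~\ref{lem:critical} instead of $A_1$. It gives
\[
|\GG(VH_1h)|\le\Lambda(nN)^{-1/2}(1+K^\beta\|h\|_\mu),
\]
and $K^\beta(nN)^{-1/2}=(K^2/N)^{1/2}K^{d/2}n^{-1/2}\lesssim\eta_K$ by \eqref{eq:key}. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: the case $cM<4d$.}
Let $c'\le c/8$ be another small constant. If $c'M<1$, the zero estimator has risk at most $1\lesssim\omega(M)^2$. Otherwise, let $K$ be the largest power of $2$ not exceeding $c'M$. Then $\eta_K\lesssim\omega(M)$ and $2K\le d$. Also $2K\le N$, because $M\le2N$ when $N\le d$. Using $D_{2K}\le(ed/K)^{2K}$, $K^2/N\le K/2$ and $\eta_K^2\ge(2K)^{-\beta}$, one obtains
\[
(D_{2K}/n)^{1/2}+\sum_jA_j\le\eta_K^2\,n^{-1/2}\exp\{CK\log(ed/K)\}.
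\]
It remains to check that $K\log(ed/K)/\ell$ is small when $c'$ is small. The numerator increases with $K$ on $(0,d]$. If $\ell>d$, the claim follows from $K\le4c'd/c$. If $\ell\le d$, then $M_*\ge1/c'\ge2$, so $K\le2c'\ell/\log(ed/\ell)$. This gives
\[
K\log(ed/K)\le2c'\ell\,[2+\log\{1/(2c')\}].
\]
For small $c'$, the exponential above is therefore at most $e^{\ell/2}=\sqrt{en}$, and \eqref{eq:goal} follows. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

For probability densities $p$ and $p'$, let $\Delta(p,p')=\int(p-p')^2/(p+p')$. The squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ lies between $\Delta/2$ and $\Delta$, and $\Delta\le\int|p-p'|\le2$. Write $p_\nu$ for the probability function of $\bb W$ when $\bb X$ has law $\nu$.

Suppose that a set carrying height $\tau$ supports probability measures $\nu_1^\pm,\dots,\nu_S^\pm$ with pairwise disjoint supports, and that $\Delta(p_{\nu_i^+},p_{\nu_i^-})\le\delta$ for all $i$. Then
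\begin{equation}\label{eq:assouad}
n\tau^2\delta\lesssim S\quad\Longrightarrow\quad\Risk(n,N,d)\gtrsim\tau^2 .
\end{equation}
To see this, take $\mu=(2S)^{-1}\sum_i(\nu_i^++\nu_i^-)$ and independent $\mathcal N(0,\sigma^2)$ errors. For $\bb\epsilon\in\{-1,1\}^S$, choose $m_{\bb\epsilon}\in\HH$ equal to $\pm\epsilon_i\tau$ on the support of $\nu_i^\pm$. Let $\phi_\pm$ be the $\mathcal N(\pm\tau,\sigma^2)$ densities. If two sign vectors differ only in coordinate $i$, the two densities of $(\bb W,Y)$ differ by
\[
\pm(2S)^{-1}(p_{\nu_i^+}-p_{\nu_i^-})(\phi_+-\phi_-),
\]
and their sum is at least $(2S)^{-1}(p_{\nu_i^+}+p_{\nu_i^-})(\phi_++\phi_-)$. As $\Delta(\phi_+,\phi_-)\le2\tau^2/\sigma^2$, the squared Hellinger distance between the laws of the two samples is at most $n\tau^2\delta/(S\sigma^2)$. After reducing $\tau$ by a constant factor, this is at most $1$. By Assouad's lemma (Tsybakov, 2009, Theorem~2.12), every estimator of $\bb\epsilon$ then has worst-case expected Hamming error at least a fixed fraction of $S$. Estimate each $\epsilon_i$ by the sign that best fits $\hat m$ in $L^2(\nu_i^++\nu_i^-)$. Each wrong sign contributes at least $\tau^2/S$ to the loss, which proves \eqref{eq:assouad}.

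This implication is now applied four times.

\medskip\noindent\emph{(a) The term $(nN)^{-1/2}$.}
Let $\tau=(nN)^{-1/4}/2$, and let $\nu^\pm$ be the point masses at $(1/2\pm\tau)\bb e_1$. The constants and the functions $\pm(x_1-1/2)$ show that these two points carry height $\tau$. Subadditivity of the squared Hellinger distance over the $N$ draws gives $\delta=16N\tau^2$. Thus \eqref{eq:assouad} applies with $S=1$.

\medskip\noindent\emph{(b) The term $\omega(N+N^2/d)^2$.}
By Lemma~\ref{lem:packing}(b), a set with more than $D_N$ points carries a height $\tau\asymp\eta_N$. Take $\nu^\pm$ from \eqref{eq:match} with $k=N$. Multinomial probabilities belong to $\Pi_N$, so \eqref{eq:assouad} applies with $\delta=0$.

\medskip\noindent\emph{(c) The term $\omega(M_*)^2$.}
Use pairs of point masses and $\delta=2$. It suffices to find at least two, and $\gtrsim n\tau^2$, points that carry a height $\tau\asymp\omega(M_*)$. If $\ell>d$, apply Lemma~\ref{lem:packing}(a) with $\lambda=2n^{1/(2\beta+d)}$, and note that $\tau\lesssim\lambda^{-\beta}$. If $\ell\le d$, put $k=\lceil M_*\rceil\le2d$ and $v=d/\ell$. As $x\log(1+d/x)$ increases with $x$,
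\[
\log D_k\ge k\log(1+d/k)\ge\ell\,\frac{\log(1+v)}{\log(ev)}\ge\frac\ell2 .
\]
Lemma~\ref{lem:packing}(b) provides more than $D_k^2\ge n$ points that carry a height $\tau\asymp\eta_k\asymp\omega(M_*)$.

\medskip\noindent\emph{(d) The term $\omega(Nt)^2$, where $t=\log(e+\xi)$ and $\xi=M_*/N$.}
In view of (b) and (c), one may assume that $2Nt<\min(M_*,N+N^2/d)$. Then $1\le t\le N/d$ and $M_*>2d$, so $\ell>d$ and $n=(\xi N/d)^{\beta+d/2}$. Put
\[
k=\lceil(\beta+d)t\rceil,\qquad q=\big\lceil13d\sqrt{N/k}\,\big\rceil .
\]
Partition $\Sd$ into cells according to the values of $\lfloor qx_0\rfloor,\dots,\lfloor qx_d\rfloor$. There are at most $(d+1)D_q$ cells. For some $C_2=C_2(\beta)\ge1$,
\[
(d+1)D_q\le\big\{C_2\sqrt{N/(dt)}\big\}^d,\qquad D_k+1\le(C_2t)^d .
\]
Take the set of Lemma~\ref{lem:packing}(a) with $\lambda=2C_2^2\sqrt{Nt/d}$. It carries a height $\tau\asymp\omega(Nt)\le(N/d)^{-\beta/2}$. Within each cell, form as many disjoint groups of $D_k+1$ points as possible. The number of groups is
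\[
S\ge\frac{\lambda^d}{D_k+1}-(d+1)D_q\ge\{N/(dt)\}^{d/2}.
\]

On each group, choose $\nu^\pm$ as in \eqref{eq:match}, put $\nu=\nu^+-\nu^-$, and fix a point $\bb z$ of the group. For $\bb x,\bb y$ in the group, let $\chi(\bb x,\bb y)=\sum_{i=0}^d(x_i-z_i)(y_i-z_i)/z_i$. Since $z_i\ge1/(2d+2)$,
\[
N|\chi(\bb x,\bb y)|\le8Nd^2/q^2\le k/e^3 .
\]
Let $p_{\bb z}$ be the multinomial probability function at $\bb z$. The multinomial theorem gives
\[
\sum_{\bb w}\frac{\{p_{\nu^+}(\bb w)-p_{\nu^-}(\bb w)\}^2}{p_{\bb z}(\bb w)}=\iint\{1+\chi(\bb x,\bb y)\}^N\nu(\rd\bb x)\,\nu(\rd\bb y).
\]
By \eqref{eq:match}, the powers $\chi^j$ with $j\le k$ integrate to zero. The right side is thus at most
\[
4\sum_{j>k}\frac{(k/e^3)^j}{j!}\le4\sum_{j>k}e^{-2j}\le e^{-2k}.
\]
By the Cauchy--Schwarz inequality, one can take $\delta=e^{-k}$. Finally, $\xi\le e^t$ and $t\le e^t$, so
\[
n\tau^2\delta/S\lesssim\xi^{\beta+d/2}\,t^{d/2}e^{-k}\le1,
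\]
and \eqref{eq:assouad} applies.

Because $\omega$ is nonincreasing, $\omega(M)^2$ is the largest of the terms in (b)--(d). Together with (a), this completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollaries~\ref{cor:fixed} and~\ref{cor:high}}

For fixed $d$, one has $\omega(M)^2\asymp M^{-\beta}$ and $M_*\asymp n^{2/(2\beta+d)}$. Moreover, $M\gtrsim M_*$ if and only if $N\gtrsim M_*$. The condition $(nN)^{-1/2}\lesssim n^{-2\beta/(2\beta+d)}$ is equivalent to $N\gtrsim n^{(2\beta-d)/(2\beta+d)}$. This proves the first claim of Corollary~\ref{cor:fixed}. With $\theta=(2\beta+d)/(2\beta+d+2)$ and $\xi=M_*/N$,
\[
M\le N\{\xi\wedge\log(e+\xi)\}\lesssim N\xi^\theta\asymp(nN)^{2/(2\beta+d+2)} .
\]
This gives the lower bound in the second claim. It is attained by $N=\lfloor T^{2/(2\beta+d+2)}\rfloor$ and $n=\lfloor T/N\rfloor$.

For Corollary~\ref{cor:high}(i), note that $\omega(t)^2\le t^{-\gamma}$, with equality for $t\le d$. Suppose that $N\ge k$ and $n\ge(d+1)^k$. If $\ell\le d$, then $M_*\ge\ell/\log(ed)\gtrsim k$. If $\ell>d$, then $M_*\ge2d\log(n)/(2\beta+d)\gtrsim k$. Hence $M\gtrsim k$, and also $(nN)^{-1/2}\le2^{-k/2}\lesssim k^{-\gamma}$.

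For the converse, let $d\ge k^2$. If $N\le k$, then $M\le2k$. If $n\le(d+1)^k$, then $\ell\lesssim k\log(ed)\lesssim d^{3/4}$. For large $d$, this gives $\ell\le d$ and $\log(ed/\ell)\gtrsim\log(ed)$, so $M_*\lesssim k$. For bounded $d$, both $n$ and $M_*$ are bounded. In every case $\omega(M)^2\gtrsim k^{-\gamma}$. In part (ii), $M\le2d$ and $\omega(2d)^2=2^{-\beta}$. \qed

\section{Conclusion and outlook}\label{sec:5}

This paper determined the order of the minimax risk, over H\"older balls and all designs, for regression on a composition observed through multinomial counts. The result shows how sample size, depth and number of parts trade against one another. It identifies a change in the critical depth at $\beta=1+d/2$, and it shows that the depth needed for a given accuracy is bounded in the number of parts exactly when $\beta>1$.

Several questions are left open. First, the least favorable designs used here are finitely supported and depend on $(n,N,d)$. The risk may be smaller for a particular regular design. Second, $\hat m_K$ requires knowledge of $\beta$, and the criterion \eqref{eq:crit} need not be convex, so neither adaptivity nor computational efficiency is claimed. Third, unequal depths and overdispersed counts are not covered by (A3).

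\section*{Appendix: Technical results}

The first lemma controls the Hoeffding decomposition of $Ug$. The growth estimate in its proof is a form of the Bernstein--Walsh inequality for the simplex; see Baran (1992).

\begin{lemma}\label{lem:variance}
Let $g\in\Pi_k$ with $1\le k\le N$. Then $Ug(\bb w)=g(\bb x)+\sum_{j=1}^kH_jg(\bb x,\bb w)$ for all $\bb x\in\Sd$. Each $H_j$ is linear in $g$, does not depend on $k$ and vanishes on $\Pi_{j-1}$, and $H_1g(\bb x,\bb w)=\nabla g(\bb x)^\top(\bb w/N-\bb x)$. If $\bb W$ is a sum of $N$ independent draws from $\bb x$, then
\[
\EE\{H_jg(\bb x,\bb W)^2\}\le(2^d\wedge D_k)\,\frac{(41k^2/N)^j}{j!}\,\|g\|^2 .
\]
Moreover, $\nabla g(\bb x)^\top\Sigma_{\bb x}\nabla g(\bb x)\le e^2k^2\|g\|^2$.
\end{lemma}

\begin{proof}
Write the Taylor expansion at $\bb x$ as $g(\bb x+\bb\zeta)=\sum_jT_j[\bb\zeta,\dots,\bb\zeta]$, where $T_j$ is a symmetric $j$-linear form. For $\bb W=\bb Z_1+\dots+\bb Z_N$, set
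\[
H_jg=\binom Nj^{-1}\sum_{i_1<\dots<i_j}T_j[\bb Z_{i_1}-\bb x,\dots,\bb Z_{i_j}-\bb x].
\]
This is symmetric in the draws, hence a function of $(\bb x,\bb W)$. When the draws come from any $\bb y\in\Sd$, the sum $g(\bb x)+\sum_{j\ge1}H_jg$ has mean $g(\bb y)$. It therefore equals $Ug$.

By continuity, it suffices to prove the bounds for interior $\bb x$. For $\bb\zeta\in\mathbb C^d$, put $\zeta_0=-\sum_{i\ge1}\zeta_i$ and
\[
|\bb\zeta|_{\bb x}^2=\sum_{i=0}^d|\zeta_i|^2/x_i=\bar{\bb\zeta}^\top\Sigma_{\bb x}^{-1}\bb\zeta.
\]
Choose square roots of the numbers $x_i+\zeta_i$, $0\le i\le d$. Their squares sum to $1$, so they form a vector $\bb u\cosh t+\mathrm i\,\bb v\sinh t$, where $\bb u,\bb v$ are real orthonormal vectors and $t\ge0$. From $|x_i+\zeta_i|\le(|x_i+\zeta_i|^2+x_i^2)/(2x_i)$, one gets
\[
\cosh2t=\sum_{i=0}^d|x_i+\zeta_i|\le1+|\bb\zeta|_{\bb x}^2/2\le\cosh|\bb\zeta|_{\bb x}.
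\]
Evaluating $g$ at the squared coordinates of $\bb u\cos z+\bb v\sin z$ gives a trigonometric polynomial in $z$ of degree at most $2k$, bounded by $\|g\|$ on $\R$. Its modulus at $z=\mathrm it$ is at most $e^{2kt}\|g\|$. Hence $|g(\bb x+\bb\zeta)|\le e^{k|\bb\zeta|_{\bb x}}\|g\|$, and Cauchy's estimate yields
\[
|T_j[\bb\zeta,\dots,\bb\zeta]|\le(ek/j)^j\,|\bb\zeta|_{\bb x}^j\,\|g\| .
\]
The case $j=1$ gives the last assertion of the lemma.

Let $\bb G$ be a circular complex Gaussian vector with covariance matrix $\Sigma_{\bb x}$. Then $|\bb G|_{\bb x}^2$ has a $\mathrm{Gamma}(d,1)$ distribution, whose $j$th moment is $j!\binom{d+j-1}{j}$. By Wick's formula,
\[
\EE|T_j[\bb G,\dots,\bb G]|^2=j!\,\EE\,T_j[\bb Z_1-\bb x,\dots,\bb Z_j-\bb x]^2.
\]
The summands of $H_jg$ are orthogonal. Using $(N)_j\ge(N/e)^j$ and $j!\le j^j$, one obtains
\[
\EE(H_jg)^2=\frac{\EE|T_j[\bb G,\dots,\bb G]|^2}{(N)_j}\le\binom{d+j-1}{j}\frac{(e^3k^2/N)^j}{j!}\,\|g\|^2 .
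\]
The binomial coefficient is at most $2^{d+j}\wedge D_k$, and $2e^3<41$.
\end{proof}

The second lemma removes a logarithmic factor at the critical smoothness. This case includes twice differentiable surfaces of three-part compositions. The idea is that a design can be unevenly spread at many scales only at the cost of its Hellinger affinity with Lebesgue measure.

\begin{lemma}\label{lem:critical}
Let $\beta=1+d/2$ and $K=2^J\le N/2$. In the notation of Section~\ref{sec:upper}, simultaneously for all $h\in\mathcal U$,
\[
|\GG(VH_1h)|\le\Lambda\,(nN)^{-1/2}(1+K^\beta\|h\|_\mu).
\]
\end{lemma}

\begin{proof}
Here $d$ is determined by $\beta$, and $\eta_k\asymp k^{-\beta}$. For a vector field $\bb F$, write
\[
Z(\bb F)=\sqrt{nN}\;\GG\{V\bb F(\bb X)^\top(\bb W/N-\bb X)\}.
\]
The quantity to be bounded is $Z(\nabla h)$. By \eqref{eq:linear}, on any fixed space of bounded fields of dimension $D$,
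\begin{equation}\label{eq:field}
|Z(\bb F)|\le\Lambda\Big(D\int\bb F^\top\Sigma_{\bb x}\bb F\,\rd\mu\Big)^{1/2}.
\end{equation}
Choose $f$ with $\|f\|_{(\beta)}\lesssim1$ and $\|h-f\|\lesssim K^{-\beta}$. By Proposition~\ref{prop:jackson}, $h-f$ is a series, over $k\in\{2K,4K,\dots\}$, of polynomials of degree at most $k$ and norm $\lesssim k^{-\beta}$. As $\beta>1$, the last assertion of Lemma~\ref{lem:variance} gives
\begin{equation}\label{eq:grad}
\nabla(h-f)^\top\Sigma_{\bb x}\nabla(h-f)\lesssim K^{2-2\beta}=K^{-d}
\end{equation}
in the interior of $\Sd$, and by continuity on all of $\Sd$. By Whitney's theorem, extend $f$ to $Q_0=[0,1]^d$ with H\"older norm $\lesssim1$.

\emph{Multiscale decomposition.}
At each level $j\ge0$, partition $Q_0$ into dyadic cubes $Q$ of side $\rho_Q=2^{-j}$ and volume $|Q|$. Let $P_Q$ be the projection of $f$ onto $\Pi_r$ in $L^2(Q,\rd\bb x)$, and put
\[
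s_Q=\frac1{|Q|}\int_Q|f|\,\rd\bb x,\qquad w_Q=\{\mu(Q)\,|Q|\}^{1/2}.
\]
Taylor's formula and the equivalence of norms on $\Pi_r$ show that, on $Q$,
\[
|P_Q|\lesssim s_Q,\qquad|f-P_Q|\lesssim\rho_Q^\beta,\qquad|\nabla(f-P_Q)|\lesssim\rho_Q^{\beta-1}.
\]
For $Q$ of level less than $J$, let $\bb F_Q$ equal $\nabla(P_{Q'}-P_Q)$ on each child $Q'$ of $Q$, and zero outside $Q$. It lies in a fixed space of bounded dimension, and $|\bb F_Q|\lesssim\rho_Q^{-1}(s_Q\wedge\rho_Q^\beta)$. Write
\[
\nabla h=\nabla P_{Q_0}+\sum_Q\bb F_Q+\bb R.
\]
The remainder $\bb R$ lies in a fixed space of dimension $\lesssim K^d$, and $\bb R^\top\Sigma_{\bb x}\bb R\lesssim K^{-d}$ by \eqref{eq:grad}. Since $\rho_Q^{\beta-1}=|Q|^{1/2}$, inequality \eqref{eq:field} gives
\begin{equation}\label{eq:cubes}
|Z(\nabla h)|\le\Lambda+\sum_Q\Lambda_Q\,w_Q\,(1\wedge\rho_Q^{-\beta}s_Q).
\end{equation}

\emph{Bad cubes.}
By Markov's inequality for polynomials, there is an integer $L=L(\beta)\ge1$ with the following property. For each $P\in\Pi_r$, one has $|P|\ge\sup_Q|P|/2$ throughout one of the $2^{Ld}$ subcubes lying $L$ levels below $Q$. Call $Q$ \emph{good} if $\mu(Q)>0$ and each of these subcubes has mass at least $2^{-Ld-1}\mu(Q)$, and \emph{bad} otherwise.

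The sum of $w$ over these subcubes equals $w_Q$ times the Hellinger affinity between their normalized masses and the uniform distribution. It is always at most $w_Q$, and it is at most $(1-c_0)w_Q$ for bad $Q$, where $c_0=c_0(\beta)>0$. Let $b_j\le1$ be the sum of $w_Q$ over level $j$. Then
\[
c_0\sum_{Q\text{ bad, level}\le J}w_Q\le\sum_{j=0}^J(b_j-b_{j+L})\le L .
\]
The bad cubes thus contribute at most $\Lambda$ to \eqref{eq:cubes}.

\emph{Good cubes.}
Call a good cube \emph{terminal} if it has level $J$, or has a smaller level and a bad child. Each child of a good cube has at least a fraction $2^{-d-1}$ of its mass. The previous display and $b_J\le1$ therefore give $\sum_{T\text{ terminal}}w_T\lesssim1$. For terminal $T$, the choice of $L$ gives $\sup_T|P_T|^2\lesssim\mu(T)^{-1}\int_TP_T^2\,\rd\mu$. As $\rho_T\ge1/K$, it follows that
\[
s_T\lesssim\rho_T^\beta+\mu(T)^{-1/2}\|h\mathbf 1_T\|_\mu .
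\]
Subdivide a good cube $Q$ until terminal cubes are reached. These partition $Q$, and all intermediate cubes are good. If such a cube $T$ lies $i$ levels below $Q$, then $\mu(T)\ge2^{-i(d+1)}\mu(Q)$, whence $w_Q|T|/|Q|\le2^{i/2}w_T$. Since $s_Q=\sum_Ts_T|T|/|Q|$,
\[
\sum_{Q\text{ good}}\Lambda_Qw_Q\rho_Q^{-\beta}s_Q\lesssim\sum_{T\text{ terminal}}\Lambda_T^*\big(w_T+\rho_T^{-\beta}|T|^{1/2}\|h\mathbf 1_T\|_\mu\big).
\]
Here $\Lambda_T^*=\sum_{Q\supseteq T}(\rho_T/\rho_Q)^{\beta-1/2}\Lambda_Q$ does not depend on $h$, and $\EE(\Lambda_T^*)^2\lesssim1$. The terms involving $w_T$ sum to at most $\Lambda$. By the Cauchy--Schwarz inequality, the other terms of level $j$ sum to at most
\[
2^{j\beta}\|h\|_\mu\Big\{\sum_{T\text{ of level }j}|T|(\Lambda_T^*)^2\Big\}^{1/2}=2^{j\beta}\|h\|_\mu\,\Lambda_j.
\]
Summing over $j\le J$ gives $\Lambda K^\beta\|h\|_\mu$, as required.
\end{proof}

The last lemma supplies the point sets used in the lower bounds.

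\begin{lemma}\label{lem:packing}
With constants depending only on $\beta$, the following hold.
\begin{enumerate}
\item[(a)] For every $\lambda\ge1$, some set of at least $\lambda^d$ points, all satisfying $\min_{0\le i\le d}x_i\ge1/(2d+2)$, carries a height $\asymp\omega(d\lambda^2)$.
\item[(b)] For every integer $k\ge1$, some set of more than $D_k$ points carries a height $\asymp\eta_k$. If $k\le2d$, the set can be taken to have more than $D_k^2$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\min\{2,\max(1,\beta)\}$. Take a smooth function $\phi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$, and put $\psi(\bb v)=\phi(\|\bb v\|_p^p)$. The norm $\|\psi\|_{(\beta)}$, computed on $\R^d$, is bounded independently of $d$:
\begin{itemize}
\item If $\beta\le1$, then $\psi$ is bounded and Lipschitz in $\ell^1$.
\item If $1<\beta<2$, then $\partial_i\psi=p\,\phi'(\|\bb v\|_p^p)\,|v_i|^{\beta-1}\mathrm{sign}(v_i)$. The factor involving $\phi'$ is bounded, is Lipschitz in $\ell^1$, and vanishes unless $|v_i|\le1$.
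\item If $\beta\ge2$, each partial derivative of order at most $r+1$ is a sum of boundedly many bounded terms.
\end{itemize}
If the points $\bb x_j$ are $2\delta$-separated in $\ell^p$ with $\delta\le1$, the functions $\delta^\beta\psi\{(\bb x-\bb x_j)/\delta\}$ have disjoint supports. Any signed sum of them has norm at most $2\|\psi\|_{(\beta)}$. These points therefore carry a height $\asymp\delta^\beta$.

For (a), shrink $\Sd$ by a factor $1/2$ about its barycenter. The result has volume $2^{-d}/d!$, whereas an $\ell^1$ ball of radius $1/(4\lambda)$ has volume $(2\lambda)^{-d}/d!$. A maximal subset that is $1/(4\lambda)$-separated in $\ell^1$ thus has at least $\lambda^d$ points. Its separation in $\ell^p$ is at least $d^{1/p-1}/(4\lambda)$, and $(d^{1/p-1}/\lambda)^\beta=\omega(d\lambda^2)$.

For (b), suppose first that $k\ge2^{-15}d$, and apply (a) with $\lambda=64(1+k/d)$. Then $d\lambda^2\asymp k+k^2/d$ and $\lambda^d>D_k$. If $k\le2d$, one also has $D_k^2\le64^d<\lambda^d$.

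If $k<2^{-15}d$, put $j=8k$ and form $j$ disjoint blocks of $q=\lfloor d/j\rfloor$ coordinates. Consider the $q^j$ points that put mass $1/j$ on one coordinate of each block. At most $2^jq^{j/2}$ of them differ from a given one in at most $j/2$ blocks. A greedy selection therefore yields at least
\[
(q/4)^{j/2}\ge\{d/(64k)\}^{4k}>(2ed/k)^{2k}\ge D_k^2
\]
points, any two of which differ in more than $j/2$ blocks. Their separation in $\ell^p$ is at least $j^{1/p-1}$, and $j^{\beta/p-\beta}=\omega(j)\asymp\eta_k$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aitchison, J., and Lauder, I. J. (1985). Kernel density estimation for compositional data. \emph{J. Roy. Statist. Soc. Ser. C}, 34, 129--137.
\item Baran, M. (1992). Plurisubharmonic extremal functions and complex foliations for the complement of convex sets in $\R^n$. \emph{Michigan Math. J.}, 39, 395--404.
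\item Bertin, K., Genest, C., Klutchnikoff, N., and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.}, 195, 105158.
\item Chassagneux, J.-F., Szpruch, L., and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.}, 32, 1929--1969.
\item Chen, S. X. (2002). Local linear smoothers using asymmetric kernels. \emph{Ann. Inst. Statist. Math.}, 54, 312--323.
\item Delaigle, A., Fan, J., and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. \emph{J. Amer. Statist. Assoc.}, 104, 348--359.
\item DeVore, R. A., and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item Ditzian, Z., and Totik, V. (1987). \emph{Moduli of Smoothness}. Springer.
\item Fan, J. (1992). Deconvolution with supersmooth distributions. \emph{Canad. J. Statist.}, 20, 155--169.
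\item Fan, J., and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.}, 21, 1900--1925.
\item Genest, C., and Ouimet, F. (2024). Local linear smoothing for regression surfaces on the simplex using Dirichlet kernels. arXiv:2408.07209.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Jourdain, B., and Tse, A. (2021). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting particle systems. arXiv:2002.01458.
\item Koltchinskii, V. (2020). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. arXiv:2011.03789.
\item McDonald, D. J. (2017). Minimax density estimation for growing dimension. \emph{Proceedings of AISTATS}.
\item Micchelli, C. A. (1973). The saturation class and iterates of the Bernstein polynomials. \emph{J. Approx. Theory}, 8, 1--18.
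\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. \emph{Biometrika}, 77, 127--137.
\item Newman, D. J., and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, 208--219. Birkh\"auser.
\item Novak, E., and Wo\'zniakowski, H. (2009). Approximation of infinitely differentiable multivariate functions is intractable. \emph{J. Complexity}, 25, 398--404.
\item Shi, P., Zhou, Y., and Zhang, A. R. (2022). High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis. \emph{Biometrika}, 109, 405--420.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1040--1053.
\item Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems}, 30.
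\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proceedings of ICML}.
\item Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 3702--3720.
\item Yang, Y., and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.}, 43, 652--674.
\end{list}
}

\end{document}
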